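# Peer Prediction with Heterogeneous Users Who Rarely Meet

Claude

*Autonomous unpublished manuscript*

Peer prediction rewards reports that cannot be verified by comparing them with other reports. For heterogeneous agents, Agarwal, Mandal, Parkes, and Shah [2020] obtain approximate informed truthfulness from linearly many reports when the agents form a few clusters, and they ask whether clustering can be avoided. Later mechanisms avoid it by having the same two agents share several tasks. We remove both requirements. Suppose that each task goes to $k\ge2$ random agents in a large population, and that their $n$-valued signals have an arbitrary joint distribution. We achieve $\varepsilon$-informed truthfulness, and pay every agent within $\varepsilon$ of her ideal Correlated Agreement reward, with $O(n^2/\varepsilon^2+n^3/(k\varepsilon^4))$ tasks per agent. Polynomial running time costs one logarithmic factor. For $k\le1/(16\varepsilon^2)$, a lower bound for all mechanisms with bounded payments shows that the optimal number is $\Theta(n^3/(k\varepsilon^4))$.

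Additional Key Words and Phrases: Peer prediction, information elicitation, sparse task assignment, sample complexity

## 1 INTRODUCTION

A peer prediction mechanism pays for grades, ratings, or labels without checking them against a ground truth. The *Correlated Agreement* (CA) mechanism [Shnayder et al. 2016] does this by rewarding pairs of reports whose signals are positively correlated. When users differ in taste or reliability, the right scoring rule depends on which two users are compared. With $\ell$ users, there are about $\ell^2$ rules to learn.

Agarwal et al. [2020] address this with their CAHU mechanism. Let $u_p^*$ be the reward that CA would give agent $p$ if all correlations were known. Their main result, Theorem 3.5, assumes a clustering with error $\varepsilon_1$ and estimates of the correlations between clusters with error $\varepsilon_2$. It shows that CAHU is $(\varepsilon_1+\varepsilon_2)$-informed truthful if $\min_pu_p^*>\varepsilon_1+\varepsilon_2$. More data does not reduce $\varepsilon_1$. To learn the clusters, they also need the clusters to be well separated, and they need either a set of tasks common to all agents or reference agents who overlap heavily with everyone.

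Clustering is known to be unnecessary if each agent shares many tasks with one partner [Kong 2020; Schoenebeck and Yu 2021]. Crowdsourcing systems, however, often send each task to a few random workers [Karger et al. 2014]. If each task has $k$ workers and each worker does $L$ tasks on average, then a given worker meets anyone twice with probability at most $L^2k^2/\ell$. Mechanisms that work pair by pair then have nothing to use. Pooling all peers into one synthetic peer also fails, because accurate and contrarian peers cancel.

**Our contributions:** We obtain the guarantee of CAHU for arbitrary populations under random assignment, and we determine its cost.

1. **No clustering, latent model, or reference agents.** For every $\varepsilon$ and every $k\ge2$, we achieve $\varepsilon$-informed truthfulness and a truthful reward of at least $u_p^*-\varepsilon$ with
$$O\!\left(\frac{n^2}{\varepsilon^2}+\frac{n^3}{k\varepsilon^4}\right)$$
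tasks per agent, once $\ell=\Omega(kn^2/\varepsilon^2)$. With an extra factor $\log(\ell n/\varepsilon)$, the result holds for all $\ell$ and in polynomial time (Theorem 3.3). This answers the question of Agarwal et al. [2020, Section 6], even with two agents per task.
2. **Stronger incentives.** Truth-telling strictly beats uninformed reporting whenever $u_p^*>0$, with no threshold. It is also an $\varepsilon$-best response to every strategy profile of the other agents.
3. **Optimality.** For $k\le1/(16\varepsilon^2)$ and large $\ell$, every mechanism with bounded payments needs $\Omega(n^3/(k\varepsilon^4))$ tasks per agent. With fewer, an agent who sees the ground truth can have a gain from effort that vanishes as $\ell$ grows (Theorem 5.1).

Table 1. Guarantees when each task goes to $k$ random agents, for fixed $k$ and large $\ell$

| Mechanism | Requirement | Incentive error | Tasks per agent |
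|---|---|---|---|
| CAHU | Clusters with separation $\gamma$, plus reference agents | $\varepsilon_1+\varepsilon_2$ | $\tilde O(n^2/\gamma^2)$ to cluster |
| Determinant mechanism [Kong 2020] | Full-rank joint distributions | $0$ | Grows with $\ell$ |
| CA learned pair by pair | None | $\varepsilon$ | $O(\ell n^2/(k\varepsilon^2))$ |
| This article | None | $\varepsilon$ | $\Theta(n^3/(k\varepsilon^4))$ |

The main idea is that an agent can be correlated with the crowd only along directions in which the crowd itself varies. In any population, few directions have substantial variance. They can be learned from everyone's reports together, and each agent's own reports then only have to locate her within them.

### 1.1 Related Work

Multi-task peer prediction began with Dasgupta and Ghosh [2013]. Kong and Schoenebeck [2019] explained its incentives through the data processing inequality, which we also use. Apart from CAHU, the closest work is that of Schoenebeck and Yu [2021]. They reduce approximate truthfulness for heterogeneous agents to learning a scoring function, which they do from shared tasks. Section 3 uses this reduction in the form that appears in Shnayder et al. [2016] and Agarwal et al. [2020]. If the designer is free to pair up the agents, it already gives error $\varepsilon$ with $O(n^2/\varepsilon^2)$ tasks each, and we do not improve that rate.

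Kong [2020] obtains exact truthfulness from $2n$ shared tasks for pairs of full rank. We borrow from that mechanism the device of multiplying two independent estimates. Aznag et al. [2026] and Kong [2026] study the limits of exact mechanisms. In particular, Kong [2026] shows that for two agents and $n\ge3$, an exactly truthful finite-task mechanism that pays zero for independent reports cannot reward every dependent pair. Some error $\varepsilon$ is therefore needed in our theorem. Kamble et al. [2015] allow few tasks per agent, but require homogeneity, or binary signals with a regularity condition.

Correlations between workers who seldom overlap have been estimated by matrix completion under the model of Dawid and Skene [1979]; see Ma et al. [2019] and Ibrahim and Fu [2021]. Related estimators appear in Lounici [2014], Chatterjee [2015], and Cao et al. [2023]. These results assume low rank or bound an error over the whole matrix. Incentives require a guarantee for each agent, however atypical.

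Our tools have familiar sources. The second-moment estimator adapts that of Lounici [2014], and its regularized analysis comes from kernel regression [Caponnetto and De Vito 2007]. Learning a shared subspace before fitting individuals is common in meta-learning [Tripuraneni et al. 2021]. Covers built from auxiliary data are used in semi-supervised learning [Balcan and Blum 2010]. The lower bound uses the conditioned second moment method, as in Banks et al. [2016].

## 2 MODEL

There are agents $P=[\ell]$, signals $[n]$ with $n\ge2$, and $M$ tasks. A *population* is any distribution $D$ on $[n]^\ell$, and it is unknown to the designer. Each task $t$ has an independent signal profile $X^t\sim D$. Agent $p$ observes $X_p^t$ if she is assigned to $t$. With $D_p$ and $D_{p,q}$ denoting marginals, the *Delta matrix* of $p$ and $q$ is
$$\Delta_{p,q}(i,j)=D_{p,q}(i,j)-D_p(i)D_q(j).$$

As in Agarwal et al. [2020], a *strategy* is a stochastic matrix $F^p$, applied independently on each task. Its entry $F^p_{ir}$ is the probability of reporting $r$ on signal $i$. It is *uninformed* if its rows are equal. We write $\mathbb I$ for truth-telling. Under a profile $F$, the reports are distributed as the signals of another population, denoted $D^F$.

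Throughout, $\operatorname{avg}_q$ means $\frac1{\ell-1}\sum_{q\ne p}$, and $\|\cdot\|_1$ is the entrywise norm. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 2.1 Task Assignments

Fix $2\le k\le\ell$. Each task $t$ is assigned to a uniformly random set $A_t$ of $k$ agents, independently of everything else. The *load* $L=Mk/\ell$ is the expected number of tasks per agent, so $\ell L$ reports are collected. The case $k=\ell$ is the fixed assignment of Agarwal et al. [2020].

### 2.2 Informed Truthfulness

A *mechanism* maps the assignment and the reports, possibly at random, to a payment in $[-1,1]$ for each agent. This is the range of the CA payment for one task. Let $u_p(F)$ be the expected payment to $p$ under profile $F$.

*Definition 2.1 ([Shnayder et al. 2016; Agarwal et al. 2020]).* A mechanism is *$\varepsilon$-informed truthful* if, for all $p$ and $F$, we have $u_p(\mathbb I)\ge u_p(F)-\varepsilon$, and $u_p(\mathbb I)>u_p(F)$ when $F^p$ is uninformed.

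### 2.3 Scoring Families and Learning

A *scoring family* $S$ for $p$ consists of a matrix $S_q\in\{0,1\}^{n\times n}$ for each $q\neq p$. Its *value* is $v_p(S)=\operatorname{avg}_q\langle S_q,\Delta_{p,q}\rangle$. The entries of a Delta matrix sum to zero, so
$$|v_p(S)|\le u_p^*(D):=\operatorname{avg}_q\tfrac12\|\Delta_{p,q}\|_1\le1. \tag{1}$$
The family that marks the positive entries of each $\Delta_{p,q}$ has value $u_p^*(D)$.

*Definition 2.2.* A learner has *regret* at most $r$ if, for every population $D$ and every agent $p$, the family it computes from truthful reports satisfies $\mathbb E\,v_p(S)\ge u_p^*(D)-r$.

## 3 CORRELATED AGREEMENT UNDER RANDOM ASSIGNMENT

Divide the tasks into batches $B_1,\dots,B_4$ of $m=\lfloor M/4\rfloor$ tasks each, and let $d=mk/\ell$ be the load of one batch. Three batches are used for learning and the last for payment. We set $\operatorname{sgn}(0)=0$.

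**ALGORITHM 1: Payment to agent $p$, with parameter $\delta\in(0,1]$**

1. Run a learner on $B_1,B_2,B_3$ to obtain a scoring family $S$.
2. With probability $\delta$, replace $S$ by a uniformly random family.
3. Group the tasks of $p$ in $B_4$, in order, into as many disjoint pairs as possible, say $b$. For the $a$th pair $(t,t')$, draw $q$ uniformly from $A_t\setminus\{p\}$. With $r$ denoting reports, set
$$y_a=S_q(r_p^t,r_q^t)-S_q(r_p^{t'},r_q^t).$$
4. Pay $\frac1b\sum_ay_a\operatorname{sgn}\big(\sum_{a'\ne a}y_{a'}\big)$ if $b\ge2$, and pay zero otherwise.

### 3.1 Analysis of the Mechanism

Step 3 computes CA scores, and Step 4 makes their expectation nonnegative. Step 2 ensures that a family of nonzero value is sometimes tried, which removes the threshold on $u_p^*$. Since the learner must work for every population, it also works for the reports produced by any strategy profile. Two lemmas make this precise.

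**Lemma 3.1.** *Let $d\ge12$, suppose that reports are truthful, and condition on the family $S$ used in Step 3. With $\mu=v_p(S)$, the expected payment lies between $\max\{0,|\mu|-8/\sqrt d\}$ and $|\mu|$. It is positive if $\mu\ne0$.*

*Proof.* Condition also on the set of tasks of $p$ in $B_4$, and suppose $b\ge2$. The $y_a$ are i.i.d. in $\{-1,0,1\}$ with mean $\mu$. The expected payment is thus $\mu\,\mathbb E\operatorname{sgn}(\hat\mu)\le|\mu|$, where $\hat\mu$ is the mean of $b-1$ of them.

If $\mu>0$, negating a sequence with sum $s>0$ multiplies its probability by $(\Pr[y_a=-1]/\Pr[y_a=1])^s<1$. Hence $\mathbb E\operatorname{sgn}(\hat\mu)>0$. The case $\mu<0$ is symmetric. Since $b\ge2$ has positive probability, the claims about sign follow.

Next, $|\mu|-\mu\operatorname{sgn}(\hat\mu)\le2|\hat\mu-\mu|$, and the right side has expectation at most $2/\sqrt{b-1}$. By a Chernoff bound, $p$ has at least $d/2$ tasks except with probability $e^{-d/8}$. In that case $b-1\ge d/4-3/2\ge d/8$. The total loss is at most $2\sqrt{8/d}+e^{-d/8}\le8/\sqrt d$. □

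**Lemma 3.2.** *For all $D$ and $F$, we have $u_p^*(D^F)\le u_p^*(D)$. If $F^p$ is uninformed, then $u_p^*(D^F)=0$.*

*Proof.* The Delta matrices of $D^F$ are $(F^p)^\top\Delta_{p,q}F^q$. By the triangle inequality, this operation does not increase $\|\cdot\|_1$. If $F^p$ is uninformed, the report of $p$ is independent of all other reports. □

We can now prove the main theorem, using the two learners of Section 4.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$ and $L_0=n^2/\varepsilon^2+n^3/(k\varepsilon^4)$. Suppose that either*

*(a) $L\ge CL_0\log(\ell n/\varepsilon)$, or*

*(b) $L\ge CL_0$ and $\ell\ge Ckn^2/\varepsilon^2$.*

*Then Algorithm 1, with a suitable learner and $\delta$, satisfies the following for every population $D$, agent $p$, and profile $F$.*

1. *$u_p(\mathbb I)\ge u_p^*(D)-\varepsilon\ge u_p(F)-\varepsilon$.*
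2. *If $F^p$ is uninformed, then $u_p(F)=0$. If $u_p^*(D)>0$, then $u_p(\mathbb I)>0$.*
3. *$u_p(\mathbb I,\{F^q\}_{q\ne p})\ge u_p(F)-\varepsilon$.*

*In particular, the mechanism is $\varepsilon$-informed truthful whenever $\min_pu_p^*(D)>0$. In case (a), it runs in polynomial time.*

*Proof.* Let $\delta=c\varepsilon$ for a small absolute constant $c$, and then take $C$ large. Note that $d\ge L/8$. Theorem 4.1 in case (a), or Theorem 4.4 in case (b), gives a learner with regret $O(\delta)$. Apply its guarantee, Lemma 3.1, and (1) to the population $D^F$. Step 2 loses at most $\delta$, and $8/\sqrt d=O(\delta)$. Therefore
$$\max\{0,\,u_p^*(D^F)-\varepsilon\}\le u_p(F)\le u_p^*(D^F). \tag{2}$$

Part 1 and the first claim of Part 2 follow from (2) and Lemma 3.2. If $u_p^*(D)>0$, Step 2 selects the optimal family with positive probability, so Lemma 3.1 gives $u_p(\mathbb I)>0$.

For Part 3, let $F'=(\mathbb I,\{F^q\}_{q\ne p})$. The population $D^F$ is obtained from $D^{F'}$ by applying $F^p$. Hence $u_p(F)\le u_p^*(D^F)\le u_p^*(D^{F'})\le u_p(F')+\varepsilon$. □

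The upper bound in Lemma 3.1 holds for every $S$. As in Theorem 3.6 of Agarwal et al. [2020], the agents therefore could not raise the expected payment above $u_p^*(D)$ even if they chose the scoring family themselves in advance.

## 4 LEARNING THE SCORING FAMILIES

Fix a population $D$, an agent $p$, and $\delta\in(0,1]$. Put
$$\lambda=\frac{\delta^2}n,\qquad d_0=\frac n\lambda+\frac n{k\lambda^2}=\frac{n^2}{\delta^2}+\frac{n^3}{k\delta^4},$$
and assume $d\ge d_0$.

Both learners estimate the marginals from $B_1$. Let $\hat D_q(j)$ be the number of times $q$ reports $j$ in this batch, divided by $d$. It is unbiased and has variance at most $D_q(j)/d$. So $e_q=\|\hat D_q-D_q\|_1$ satisfies $\mathbb Ee_q^2\le n/d\le\delta^2$, and
$$\mathbb E\|\hat D_p\hat D_q^\top-D_pD_q^\top\|_1\le\mathbb E[e_p+e_q+e_pe_q]\le3\delta. \tag{3}$$

### 4.1 Learning in Polynomial Time

We work in $\mathbb R^{\ell n}$, with one coordinate $(q,j)$ for each agent and signal. Let $\kappa=(\ell-1)/(k-1)$, so that $1\le\kappa\le2\ell/k$.

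**ALGORITHM 2: Spectral learner**

1. Set $w_q(j)=2\hat D_q(j)+1/n$. Let $\phi_q^t$ be the unit vector at $(q,X_q^t)$, divided by $\sqrt{w_q(X_q^t)}$.
2. For $t\in B_2$, set
$$\Phi_t=\sum_{q\in A_t}\phi_q^t,\qquad\Lambda_t=\sum_{q\in A_t}\phi_q^t(\phi_q^t)^\top,\qquad W_t=\frac\kappa k\Phi_t\Phi_t^\top-\frac{\kappa-1}k\Lambda_t.$$
Let $W$ be the mean of the $W_t$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $W$ with eigenvalue above $\lambda$.
3. For $t\in B_3$ with $p\in A_t$, set $\Psi_t=\phi_p^t+\kappa\sum_{q\in A_t\setminus\{p\}}\phi_q^t$. For each signal $i$, set
$$\tilde f_i=\frac1{d\sqrt\ell}\sum_{t\in B_3:\ p\in A_t,\ X_p^t=i}\Psi_t.$$
4. Set $\bar D_{p,q}(i,j)=\sqrt{\ell w_q(j)}\,(\Pi\tilde f_i)(q,j)$ and $\bar\Delta_{p,q}=\bar D_{p,q}-\hat D_p\hat D_q^\top$. Let $S_q$ mark the positive entries of $\bar\Delta_{p,q}$.

**Theorem 4.1.** *If $d\ge C_1d_0\log(\ell n/\delta)$ for a sufficiently large absolute constant $C_1$, then Algorithm 2 has regret at most $32\delta$.*

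Call the weights *good* if $w_q(j)\ge D_q(j)$ and $\sum_jw_q(j)\le5$ for all $q$ and $j$. The first condition can fail only if $D_q(j)>1/n$ and $\hat D_q(j)<D_q(j)/2$. The second can fail only if $q$ has more than $2d$ tasks in $B_1$. By Chernoff bounds, the weights are good except with probability $2\ell ne^{-d/(8n)}\le\delta$.

Fix good weights for the next two lemmas. Define $\phi_q$ as in Step 1 from a full profile $X\sim D$, and put
$$\Phi=\sum_{q\in P}\phi_q,\qquad G=\frac1\ell\,\mathbb E\,\Phi\Phi^\top,\qquad H=\sum_{q\in P}\mathbb E\,\phi_q\phi_q^\top.$$
The vectors $\phi_q$ are orthogonal, and $\|\phi_q\|^2\le n$. The matrix $H$ is diagonal with entries $D_q(j)/w_q(j)$. Hence $H\preceq I$ and $\operatorname{tr}G=\operatorname{tr}H/\ell\le n$. This trace bound, which holds for every population, takes the place of the clustering assumption.

**Lemma 4.2.** *With probability at least $1-\delta$,*
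$$\operatorname{rank}\Pi\le3n/\lambda\qquad\text{and}\qquad x^\top Gx\le3\lambda\|x\|^2\quad\text{for all }x\in\ker\Pi. \tag{4}$$

*Proof.* A given agent lies in $A_t$ with probability $k/\ell$, and a given pair with probability $k/(\ell\kappa)$. Thus
$$\mathbb E\Lambda_t=\frac k\ell H,\qquad\mathbb E[\Phi_t\Phi_t^\top-\Lambda_t]=\frac k{\ell\kappa}(\ell G-H).$$
It follows that $\mathbb EW_t=G$ and $\mathbb E\Phi_t\Phi_t^\top\preceq\frac k\kappa G+\frac k\ell I$.

We have $\|\Phi_t\|^2\le kn$ and $0\preceq\Lambda_t\preceq nI$. As a difference of two positive semidefinite matrices, $W_t$ therefore has operator norm at most $\kappa n$. Using $(A-B)^2\preceq2A^2+2B^2$ for symmetric matrices,
$$\mathbb EW_t^2\preceq\frac{2\kappa^2}{k^2}\big(kn\,\mathbb E\Phi_t\Phi_t^\top+n\,\mathbb E\Lambda_t\big)\preceq2\kappa n\Big(G+\frac3kI\Big).$$

Let $\Gamma=G+\lambda I$ and $E_t=\frac1m\Gamma^{-1/2}(W_t-G)\Gamma^{-1/2}$. Since $\Gamma^{-1}\preceq I/\lambda$ and $\kappa/m\le2/d$, we have $\|E_t\|\le4n/(\lambda d)$ and
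$$\sum_t\mathbb EE_t^2\preceq\frac{2\kappa n}{m\lambda}\,\Gamma^{-1/2}\Big(G+\frac3kI\Big)\Gamma^{-1/2}\preceq\nu I,\qquad\nu:=\frac{4n}{\lambda d}\Big(1+\frac3{k\lambda}\Big)\le\frac{12d_0}d.$$

The matrix Bernstein inequality [Tropp 2012, Theorem 1.4] concerns independent, centered, symmetric $N\times N$ matrices with $\|E_t\|\le R$ and $\|\sum_t\mathbb EE_t^2\|\le\nu$. It states that
$$\Pr\Big[\Big\|\sum_tE_t\Big\|\ge x\Big]\le2N\exp\Big(-\frac{x^2}{2\nu+2Rx/3}\Big).$$
Take $R=\nu$ and $x=1/2$. Except with probability $2\ell ne^{-1/(10\nu)}\le\delta$, we get $-\Gamma/2\preceq W-G\preceq\Gamma/2$. Equivalently,
$$G\preceq2W+\lambda I\qquad\text{and}\qquad2W\preceq3G+\lambda I.$$
The first inequality gives the bound on $\ker\Pi$. The second gives $2\lambda\operatorname{rank}\Pi\le2\operatorname{tr}(\Pi W)\le3n+\lambda\operatorname{rank}\Pi$. □

The next lemma shows that this one subspace serves every agent. Let $f_i=\mathbb E[\mathbf 1[X_p=i]\,\Phi]/\sqrt\ell$, so that $f_i(q,j)=D_{p,q}(i,j)/\sqrt{\ell w_q(j)}$.

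**Lemma 4.3.** *For any fixed $\Pi$ satisfying (4), we have $\mathbb E\sum_i\|\Pi\tilde f_i-f_i\|\le5\delta$.*

*Proof.* For a unit vector $x\in\ker\Pi$, Cauchy–Schwarz gives
$$\langle x,f_i\rangle\le\sqrt{D_p(i)\,x^\top Gx}\le\sqrt{3\lambda D_p(i)}.$$
Hence $\sum_i\|f_i-\Pi f_i\|\le\sqrt{3\lambda n}=\sqrt3\,\delta$.

For the sampling error, condition on $p\in A_t$. The indicators $\mathbf 1[q\in A_t]$ for $q\ne p$ have mean $1/\kappa$. The product of two distinct indicators has a common mean $\beta\in[0,1/\kappa^2]$. Their covariance matrix is therefore
$$(1/\kappa-\beta)I+(\beta-1/\kappa^2)\mathbf 1\mathbf 1^\top\preceq I/\kappa.$$
Given also the profile $X^t=X$, the vector $\Psi_t$ thus has mean $\Phi$ and covariance at most $\kappa\sum_q\phi_q\phi_q^\top$. It follows that $\mathbb E\tilde f_i=f_i$ and
$$\mathbb E[\Psi_t\Psi_t^\top\mid p\in A_t]\preceq\ell G+\kappa H\preceq\ell\Big(G+\frac2kI\Big).$$
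Since the tasks are independent,
$$\sum_i\mathbb E\|\Pi(\tilde f_i-f_i)\|^2\le\frac{\mathbb E[\|\Pi\Psi_t\|^2\mid p\in A_t]}{d\ell}\le\frac1d\Big(n+\frac{6n}{k\lambda}\Big)\le6\lambda.$$
By Cauchy–Schwarz, $\mathbb E\sum_i\|\Pi(\tilde f_i-f_i)\|\le\sqrt6\,\delta$. Finally, $\sqrt3+\sqrt6<5$. □

*Proof of Theorem 4.1.* An entry of $S_q$ that differs from the optimal one costs $|\Delta_{p,q}(i,j)|$, which is then at most $|\bar\Delta_{p,q}(i,j)-\Delta_{p,q}(i,j)|$. So, as in Agarwal et al. [2020],
$$u_p^*-v_p(S)\le\operatorname{avg}_q\|\bar\Delta_{p,q}-\Delta_{p,q}\|_1.$$
Good weights sum to at most $5\ell$, so Cauchy–Schwarz gives
$$\operatorname{avg}_q\|\bar D_{p,q}-D_{p,q}\|_1\le\frac{\sqrt5\,\ell}{\ell-1}\sum_i\|\Pi\tilde f_i-f_i\|\le5\sum_i\|\Pi\tilde f_i-f_i\|.$$
By Lemma 4.3 and (3), the event that the weights are good and (4) holds contributes at most $25\delta+3\delta$ to the regret. Its complement has probability at most $2\delta$, and the loss is always at most $2$. □

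### 4.2 Removing the Logarithm

The second learner clusters scoring rules. For $s:P\times[n]\to\{-1,0,1\}$, define
$$Z_s(X)=\frac1\ell\sum_{q\in P}s(q,X_q),\qquad Q(s)=\mathbb E\,Z_s(X)^2.$$
Let $\mathcal S$ be the set of $\{0,1\}$-valued $s$ with $s(p,\cdot)=0$. A scoring family is a tuple $(s_1,\dots,s_n)\in\mathcal S^n$, where $s_i(q,j)=S_q(i,j)$, and
$$v_p(S)=\frac\ell{\ell-1}\sum_i\operatorname{Cov}\big(\mathbf 1[X_p=i],Z_{s_i}\big). \tag{5}$$
Two rules $s$ and $c$ are thus nearly interchangeable when $Q(s-c)$ is small. Let $k'=\lfloor k/2\rfloor\ge k/3$ and $N=\exp(C_2n/\lambda)$, where $C_2$ is the constant of Lemma 4.5.

**ALGORITHM 3: Covering learner**

1. For $t\in B_2$, draw uniformly random disjoint subsets $A_t',A_t''\subseteq A_t$ of size $k'$. Let $U_t(s)$ be the product of the means of $s(q,X_q^t)$ over these two sets. Let $\hat Q(s)$ be the mean of the $U_t(s)$.
2. Choose $\mathcal C\subseteq\mathcal S$ with $1\le|\mathcal C|\le N$ to minimize $\max_{s\in\mathcal S}\min_{c\in\mathcal C}\hat Q(s-c)$.
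3. Output the family $S\in\mathcal C^n$ that maximizes
$$\hat v(S)=\frac1{d(k-1)}\sum_{t\in B_3:\,p\in A_t}\ \sum_{q\in A_t\setminus\{p\}}S_q(X_p^t,X_q^t)-\operatorname{avg}_q\langle S_q,\hat D_p\hat D_q^\top\rangle.$$

**Theorem 4.4.** *If $d\ge d_0$ and $\ell\ge kn^2/\delta^2$, then Algorithm 3 has regret $O(\delta)$.*

We first show that a small cover always exists, and then that the algorithm can recognize one.

**Lemma 4.5.** *For an absolute constant $C_2$, there is a set $\mathcal C^*\subseteq\mathcal S$ of size at most $\exp(C_2n/\lambda)$ such that $\min_{c\in\mathcal C^*}Q(s-c)\le\lambda$ for all $s\in\mathcal S$.*

*Proof.* Let $g_{q,j}$ be centered, jointly Gaussian variables with $\mathbb E\,g_{q,j}g_{q',j'}=\Pr[X_q=j,X_{q'}=j']$. Put $g_s=\frac1\ell\sum_{q,j}s(q,j)g_{q,j}$. Then $\mathbb E(g_s-g_c)^2=Q(s-c)$, and
$$\mathbb E\max_{s\in\mathcal S}g_s\le\frac1\ell\sum_{q,j}\sqrt{D_q(j)}\le\sqrt n.$$
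Sudakov's inequality [Vershynin 2018, Theorem 7.4.1] states that the covering number $N(r)$ of a centered Gaussian process, at radius $r$ in its $L^2$ distance, satisfies $r\sqrt{\log N(r)}=O(\mathbb E\max_sg_s)$. Take $r=\sqrt\lambda$. □

We use the following fact [Hoeffding 1963, Section 6]. Sample $b$ numbers without replacement from a finite list in $[-1,1]$, and let $a$ be the deviation of their mean from its expectation. Then, for all real $x$,
$$\mathbb Ee^{xa}\le e^{x^2/(2b)}. \tag{6}$$
Averaging (6) over a Gaussian $x$ gives $\mathbb Ee^{ya^2}\le(1-2y/b)^{-1/2}$ for $0\le y<b/2$.

**Lemma 4.6.** *Under the hypotheses of Theorem 4.4, there is a random $\zeta\ge0$ with $\mathbb E\zeta=O(\lambda)$ such that $|\hat Q(s)-Q(s)|\le Q(s)/2+\zeta$ for all $s:P\times[n]\to\{-1,0,1\}$.*

*Proof.* Condition on the full profiles in $B_2$, including the unobserved signals. Fix $s$ and $t$, and write $z=Z_s(X^t)$. Let the mean over $A_t'$ be $z+a$. Given $A_t'$, the mean over $A_t''$ has expectation $z-ak'/(\ell-k')$. Let $a'$ be its deviation from that value, and put $V_t(s)=za+(z+a)a'$. Since $|z+a|\le1$ and $|a|\le2$,
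$$|U_t(s)-z^2-V_t(s)|\le2k/\ell\le\lambda.$$

Let $|\eta|\le k'/4$. Apply (6) to $a'$, use $(z+a)^2\le2z^2+2a^2$, and then apply Cauchy–Schwarz:
$$\begin{aligned}\mathbb Ee^{\eta V_t(s)}&\le e^{\eta^2z^2/k'}\,\mathbb Ee^{\eta za+\eta^2a^2/k'}\\&\le e^{2\eta^2z^2/k'}\big(1-4\eta^2/k'^2\big)^{-1/4}\le\exp\big(|\eta|z^2/2+2\eta^2/k'^2\big).\end{aligned}$$

Let $Q'(s)=\frac1m\sum_tZ_s(X^t)^2$ and $\zeta_1=\max_s\big(|\frac1m\sum_tV_t(s)|-Q'(s)/2\big)$. Taking $s=0$ shows that $\zeta_1\ge0$. For $\eta>0$, bound $e^{m\eta\zeta_1}$ by a sum over the $3^{\ell n}$ choices of $s$ and the two signs. Independence of the tasks and Jensen's inequality give
$$\mathbb E\zeta_1\le\frac{2\eta}{k'^2}+\frac{\log(2\cdot3^{\ell n})}{m\eta}\le\frac{2\eta}{k'^2}+\frac{2nk}{d\eta}.$$
With $\eta=\min\{k'/4,\lambda k'^2\}$, this is at most $2\lambda+24n/d+18n/(\lambda kd)\le26\lambda$.

Now remove the conditioning, and let $\zeta_2=\max_s|Q'(s)-Q(s)|$. This is at most the average, over $(q,q')\in P^2$, of the $L_1$ error of the empirical distribution of $(X_q,X_{q'})$ on the $m$ profiles. Thus $\mathbb E\zeta_2\le n/\sqrt m\le\lambda$, because $m=d\ell/k\ge(n/\lambda)^2$. The lemma holds with $\zeta=\lambda+\zeta_1+\frac32\zeta_2$. □

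*Proof of Theorem 4.4.* By the two lemmas, the objective in Step 2 is at most $\frac32\lambda+\zeta$ at $\mathcal C^*$, and hence also at $\mathcal C$. By Lemma 4.6 again, every $s\in\mathcal S$ has some $c\in\mathcal C$ with $Q(s-c)\le3\lambda+4\zeta$. Replace each component of the optimal family in this way. By (5) and Cauchy–Schwarz, the expected loss in value is at most
$$2\,\mathbb E\sum_i\sqrt{D_p(i)(3\lambda+4\zeta)}=O(\sqrt{n\lambda})=O(\delta).$$

It remains to show that $\mathbb E\max_{S\in\mathcal C^n}|\hat v(S)-v_p(S)|=O(\delta)$, since Step 3 loses at most twice this amount. The second term of $\hat v$ is handled by (3), uniformly in $S$.

For the first term, condition on the first two batches, on $\mathcal C$, on the full profiles in $B_3$, and on the set $J$ of tasks of $p$ in $B_3$. The conditional mean is $\operatorname{avg}_q\langle S_q,D'_{p,q}\rangle$, where
$$D'_{p,q}(i,j)=\tfrac1d\,\big|\{t\in J:X_p^t=i,\ X_q^t=j\}\big|.$$
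By (6), the deviation from this mean is sub-Gaussian with variance parameter $|J|/(d^2(k-1))$. Since $\mathbb E|J|=d$, the expected maximum absolute deviation over $\mathcal C^n$ is at most
$$\sqrt{\frac{2\log(2N^n)}{d(k-1)}}=O\Big(\sqrt{\frac{n^2}{\lambda dk}}\Big)=O(\delta).$$
Finally, $D'_{p,q}(i,j)$ has mean $D_{p,q}(i,j)$ and variance at most $D_{p,q}(i,j)/d$. Hence $\mathbb E\|D'_{p,q}-D_{p,q}\|_1\le n/\sqrt d\le\delta$. □

## 5 LOWER BOUNDS

We now show that the term $n^3/(k\varepsilon^4)$ is needed by every mechanism, whatever its form or running time. The hard population has one expert among many weak agents. Let $h=\lfloor n/2\rfloor$ and $\theta\in(0,1]$.

- Each task has a uniformly random latent value $T=(a,\tau)\in[h]\times\{\pm1\}$. The *expert* $p$ observes $T$.
- Every other agent $q$ is *weak* and has a sign matrix $\xi^q\in\{\pm1\}^{h\times h}$. Independently given $T$, she observes $(j,\sigma)\in[h]\times\{\pm1\}$ with probability $(1+\theta\tau\sigma\xi^q(a,j))/(2h)$.

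This is a Dawid–Skene population. Each $\Delta_{p,q}$ has $4h^2$ nonzero entries, all equal to $\pm\theta/(4h^2)$, so $u_p^*=\theta/2$.

**Theorem 5.1.** *Suppose $\ell>\max\{n,k\}$, $k\theta^2\le1$, and $L\le h^3/(32k\theta^4)$. For every mechanism, there are a population of the above form and an uninformed strategy $F_0^p$ such that*
$$u_p(\mathbb I)-u_p(F_0^p,\{\mathbb I\}_{q\ne p})\le5\,(nL^2/\ell)^{1/4}.$$

We choose the population at random. Let $R=(\ell-1)h$, and place the matrices $\xi^q$ side by side to form an $h\times R$ matrix $\xi$. For uniform signs,
$$\mathbb E\|\xi\xi^\top/R-I\|_F^2=h(h-1)/R\le1/2.$$
So $\xi\xi^\top\preceq2RI$ with probability at least $1/2$. Draw $\xi$ uniformly conditioned on this event.

Let $B=\lfloor h\sqrt R\rfloor$. Consider an auxiliary experiment with $M+B$ tasks, each assigned to a uniformly random set of $k$ weak agents. Let $Y$ consist of all its assignments and observed signals. Let $\iota(s)=I(T_1,\dots,T_s;Y)$ be the mutual information between $s$ of the latent values and $Y$.

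**Lemma 5.2.** *For $s\le B$, we have $\iota(s)\le12sh/\sqrt R$.*

*Proof.* We first bound $\iota(B)$. Let $P_0$ be the distribution of $(T_1,\dots,T_B,Y)$ under which the latent values, assignments, and signals are all independent and uniform. Let $\mathcal L$ be the likelihood ratio of the true distribution with respect to $P_0$. Under $P_0$, the latent values have their true distribution and are independent of $Y$. So $\iota(B)$ is at most the KL divergence from $P_0$, which is at most $\log\mathbb E_{P_0}\mathcal L^2$ by Jensen's inequality.

Expand this second moment using two independent draws $\xi,\xi'$. Given them, it is a product of nonnegative factors, one for each task. Put $\rho_q=\xi^q(\xi'^q)^\top/h$, and let $\rho=\xi\xi'^\top/R$ be the mean of the $\rho_q$. For latent values $(a,\tau)$ and $(a',\tau')$ in the two copies, averaging over the uniform signals and the assigned set $A$ gives
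$$\mathbb E_A\prod_{q\in A}\big(1+\theta^2\tau\tau'\rho_q(a,a')\big)\le\big(1+\theta^2\tau\tau'\rho(a,a')\big)^k\le e^{k\theta^2\tau\tau'\rho(a,a')}.$$
The first step is Maclaurin's inequality for nonnegative numbers.

For each of the first $B$ tasks, the two latent values coincide, so the factor is at most $e^{\|\rho\|_F}$. For each of the other $M$ tasks, they are independent and uniform. Since $\cosh x\le1+x^2$ on $[-1,1]$, that factor is at most
$$\frac1{h^2}\sum_{a,a'}\cosh\big(k\theta^2\rho(a,a')\big)\le\exp\big(k^2\theta^4\|\rho\|_F^2/h^2\big).$$
The bound on $L$ gives $Mk^2\theta^4/h^2\le R/16$. Also, $B\|\rho\|_F\le R\|\rho\|_F^2/16+4B^2/R$. Hence
$$\mathbb E_{P_0}\mathcal L^2\le e^{4h^2}\,\mathbb E\exp\big(R\|\rho\|_F^2/8\big).$$

Fix $\xi'$, and replace $\xi$ by unconditioned uniform signs at the cost of a factor of $2$. For an $h\times h$ matrix $g$ of independent standard Gaussians,
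$$\mathbb E_\xi e^{R\|\rho\|_F^2/8}=\mathbb E_g\mathbb E_\xi e^{\langle g\xi',\xi\rangle/(2\sqrt R)}\le\mathbb E_ge^{\|g\xi'\|_F^2/(8R)}\le\mathbb E_ge^{\|g\|_F^2/4}=2^{h^2/2}.$$
Therefore $\iota(B)\le4h^2+(1+h^2/2)\log2\le6h^2$.

We finish with the usual argument for Han's inequality. The latent values are independent, so
$$\iota(s+1)-\iota(s)=I(T_{s+1};Y,T_1,\dots,T_s).$$
The tasks are exchangeable, so these increments are nondecreasing in $s$. Thus $\iota(s)\le s\,\iota(B)/B$, and the lemma follows from $B\ge h\sqrt R/2$. □

*Proof of Theorem 5.1.* Let $F_0^p$ report uniformly on $[h]\times\{\pm1\}$. We simulate the input of the mechanism from the first $M$ auxiliary tasks. Put each of them in a set $J$ independently with probability $k/\ell$. On each task in $J$, replace a uniformly chosen assigned agent by $p$. The resulting assignment has the distribution of Section 2.1.

When $p$ is truthful, the input is a randomized function of $(J,T_J,Y)$. Under $F_0^p$, it is the same function with $T_J$ replaced by an independent copy. Condition on $J$, with $|J|=s$. By Pinsker's inequality and Lemma 5.2, the two inputs have total variation distance at most $(6sh/\sqrt R)^{1/2}$. For $s>B$ this expression exceeds one, so the bound holds for all $s$.

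Now $\mathbb E|J|=L$ and $h/\sqrt R\le\sqrt{n/\ell}$, and payments lie in $[-1,1]$. The difference in expected payments, averaged over $\xi$, is therefore at most $2\sqrt{6L}\,(n/\ell)^{1/4}\le5(nL^2/\ell)^{1/4}$. Some $\xi$ satisfies the same bound. □

**Corollary 5.3.** *Let $2\le k\le1/(16\varepsilon^2)$ and $\ell\ge C_3n^7/\varepsilon^{12}$, for a sufficiently large absolute constant $C_3$. The least load at which any mechanism satisfies Parts 1 and 2 of Theorem 3.3 for all populations is $\Theta(n^3/(k\varepsilon^4))$.*

*Proof.* The upper bound is case (b) of Theorem 3.3, since $k\varepsilon^2\le1$. For the lower bound, take $\theta=4\varepsilon$, so that $u_p^*=2\varepsilon$. Parts 1 and 2 require the expert to gain at least $\varepsilon$ over uninformed reporting. If $L\le h^3/(2^{13}k\varepsilon^4)$, Theorem 5.1 bounds her gain by $5C_3^{-1/4}\varepsilon<\varepsilon$. Finally, $h\ge n/3$. □

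The other term, $n^2/\varepsilon^2$, is needed by every learner of scoring families. This follows from Assouad's standard argument.

**Proposition 5.4.** *For any $k$, if $\theta\le1/2$ and $L\le h^2/(6\theta^2)$, then no learner has regret below $\theta/4$.*

*Proof.* Reverse the roles: let $p$ be weak, with a uniformly random sign matrix, and let all other agents observe $T$. Two matrices that differ in one sign give data distributions with KL divergence
$$\frac{L\theta}{h^2}\log\frac{1+\theta}{1-\theta}\le\frac{3L\theta^2}{h^2}\le\frac12.$$
By Pinsker's inequality, each of the $4h^2$ relevant entries of each $S_q$ is wrong with probability at least $1/4$. Each error lowers $\langle S_q,\Delta_{p,q}\rangle$ by $\theta/(4h^2)$. □

## 6 CONCLUSION

Approximate informed truthfulness for heterogeneous users requires neither similar users nor repeated encounters. Two random agents per task suffice, with a load that does not grow with the population, and the optimal load is $\Theta(n^3/(k\varepsilon^4))$ for $k\le1/(16\varepsilon^2)$.

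Some questions remain. Our bounds for learning also match when $k\ge n/\varepsilon^2$, but they leave a gap of a factor $O(n)$ for intermediate $k$. The learner that attains the optimal rate uses exhaustive search, and we do not know whether a polynomial-time learner can avoid the logarithm. Finally, we have kept the strategy model of Agarwal et al. [2020]. It would be useful to extend the guarantees to strategies that combine signals across tasks, as Frongillo [2026] does for the determinant mechanism.
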